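\documentclass[onecolumn,journal]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm,cite}
\newtheorem{theorem}{Theorem}
\newtheorem{definition}{Definition}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Var}{\operatorname{Var}}
\newcommand{\CoV}{\operatorname{CoV}}
\newcommand{\cE}{\mathcal{E}}

\begin{document}
\title{The Limits of Predictability for Balanced Task Replication with I.I.D.\ Workers}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Task replication is meant to make the compute time of a distributed job both short and predictable. We study how far the two goals can be met together, over all balanced assignments of tasks to workers with i.i.d.\ service times and with arbitrary overlaps between batches. We first show that the \emph{effective number of batches} of an assignment never decreases with the deadline. This is a sharp threshold inequality for monotone CNF formulas, valid at every width and every bias. We deduce that the mean and variance of the compute time of every balanced assignment lie on or above an explicit curve. Assignments built from polynomials approach the distributions on this curve over an explicit range of large systems. We next show that, when the service time has a nonincreasing hazard rate, non-overlapping batches uniquely minimize the mean, the variance and every inter-quantile range, in a system of any size. Under mild regularity conditions, these are the only distributions for which non-overlapping batches always minimize the variance. We give a similar characterization for the coefficient of variation. With Pareto service times, non-overlapping batches minimize it. With shifted-exponential service times, overlap can reduce it, but only by increasing the mean by at least the same factor.
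\end{abstract}

\section{Introduction}

\IEEEPARstart{A}{job} that is split among many workers is delayed by the slowest of them, the stragglers. A standard remedy is to give each task to several workers and use the first result. The designer then chooses the redundancy level and the way in which tasks are grouped into batches. The outcome is judged by the average latency and also by its predictability, since a service guarantee concerns the tail of the latency distribution \cite{dean}.

Behrouzi-Far and Soljanin \cite{source} studied both metrics (see also \cite{allerton,bigdata}, and \cite{peng} for coded systems). They argued that balanced non-overlapping batches, also known as fractional repetition \cite{tandon}, minimize the average compute time. For that assignment, they found that the mean and the coefficient of variation (CoV) can call for very different redundancy levels. They left open which assignment is best for predictability. Without an answer, one cannot tell whether the trade-off they observed belongs to replication or only to non-overlapping batches. A different overlap pattern might give a slightly slower but much more concentrated compute time.

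Existing comparisons of overlap patterns do not settle this question. For i.i.d.\ workers, Finner's inequality \cite{finner} shows that non-overlapping batches maximize, among balanced assignments, the probability of meeting any given deadline. Zderzhikov and Shabanov \cite{zs} recently proved the analogous statement for independently drawn batches, in the language of coupon collecting. These results order the means, but a stochastically larger variable may well have a smaller variance. The variance studied in \cite{cloning} is that of the number of recovered tasks. The closest work that we know is in the analysis of Boolean functions. Following Boppana \cite{boppana} and Amano \cite{amano}, Scheder and Tan \cite{st} bounded the average sensitivity of a monotone CNF formula in terms of its width and density. Their bound is for the uniform distribution and is sharp as the width tends to infinity. To identify the best assignment, we need the exact bound at every width and every bias.

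In this paper, we prove that bound and use it to answer the question for balanced assignments and i.i.d.\ workers. Our contributions are as follows.

First, we define the effective number of batches of an assignment at a deadline. It is the number of non-overlapping batches that would meet the deadline with the same probability. We prove that it is nondecreasing in the deadline (Theorem~\ref{thm:main}). The proof lets the worker speeds vary and shows that the Lagrange conditions at a worst counterexample are contradictory.

Second, for an arbitrary service time distribution, we bound the variance of the compute time from below by an explicit function of its mean (Theorem~\ref{thm:frontier}). We construct assignments that approach this bound when the number of non-overlapping batches is a large prime power and the job has enough tasks (Theorem~\ref{thm:achieve}).

Third, we show that non-overlapping batches uniquely minimize the variance when the service time has a nonincreasing hazard rate $h(t)$. They also uniquely minimize the CoV when $t\,h(t)$ is nonincreasing (Theorem~\ref{thm:dfr}). Under mild regularity, each condition is necessary for the corresponding optimality to hold at all system sizes (Theorem~\ref{thm:converse}).

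Finally, we return to the distributions of \cite{source}. With Pareto service times, no balanced assignment improves on the trade-off between mean and CoV found there. With shifted-exponential service times, $r$ replicas and sufficiently many tasks, overlap reduces the CoV by a factor that is asymptotically $r$. This reduction comes entirely from a larger mean.

Section~\ref{sec:model} describes the model. Section~\ref{sec:overlap} introduces the effective number of batches, and Section~\ref{sec:tradeoff} derives the trade-off between mean and variance. Optimum assignments and redundancy levels are treated in Section~\ref{sec:opt}, and Section~\ref{sec:concl} concludes. The proofs are in the Appendix.

\section{System Model}\label{sec:model}

\subsection{System Architecture and Task Batching Schemes}
A master distributes a job of $n$ equal tasks among $N=rB$ workers, where $B$ divides $n$. An assignment is \emph{balanced} if every worker holds a batch of $n/B$ distinct tasks and every task is held by exactly $r$ workers. We call $r$ the redundancy level. The balanced non-overlapping scheme and the overlapping schemes of \cite{source} are of this kind, with $n=N$.

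The workers that hold a task form its \emph{replica set}. Let $\cE$ be the family of distinct replica sets and let $M=|\cE|$, so that $B\le M\le\min\{n,\binom Nr\}$. Worker $x$ reports once, at the time $X_x$ when its whole batch is done. The job ends when every task has been reported. Its compute time is therefore
\begin{equation}\label{eq:T}
T=\max_{e\in\cE}\ \min_{x\in e}X_x .
\end{equation}

\subsubsection{Non-overlapping Batches}
The tasks are partitioned into $B$ equal batches, and each batch is given to its own group of $r$ workers. Equivalently, the members of $\cE$ are pairwise disjoint.

\subsubsection{Overlapping Batches}
We call every other balanced assignment overlapping. It has $M>B$, because $B$ sets of size $r$ can cover all $rB$ workers only if they are disjoint.

\subsubsection{An Example}
Let $n=N=6$ and $r=2$, and let the $X_x$ be i.i.d.\ exponential with mean one. The replica sets are the edges of a graph on the workers. With $q=e^{-t}$, the three schemes compared in \cite{source} behave as follows.
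\begin{center}
\begin{tabular}{llccc}
\hline
Replica sets & $\Pr\{T>t\}$ & Mean & Variance & CoV\\ \hline
three disjoint edges & $3q^2-3q^4+q^6$ & 0.917 & 0.340 & 0.636\\
a 4-cycle and an edge & $5q^2-4q^3-3q^4+4q^5-q^6$ & 1.050 & 0.398 & 0.601\\
a 6-cycle & $6q^2-6q^3-3q^4+6q^5-2q^6$ & 1.117 & 0.414 & 0.576\\ \hline
\end{tabular}
\end{center}
Here $\CoV[T]=\sqrt{\Var[T]}/\E[T]$. The variance and the CoV rank the schemes in opposite orders, so we treat both measures.

\subsection{Service Time Model}
The batch service times $X_x$ are i.i.d.\ copies of a finite nonnegative random variable $X$. We assume that $\min(X_1,\dots,X_r)$ has a finite second moment, so that $T$ does too.

For $s>0$, let $g(s)$ be the quantile of $X$ at level $1-e^{-s}$. Then $X$ is distributed as $g$ applied to a standard exponential variable. If $X$ has a positive continuous density on an interval and hazard rate $h$ there, then $g'(s)=1/h(g(s))$. Thus $g$ is convex when $h(t)$ is nonincreasing on the support, and $\ln g$ is convex when $t\,h(t)$ is.

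To compare redundancy levels, we use the scaling $X=(n/B)\tau$ of \cite{source}, where $\tau$ is the time a worker needs for one task. The scale factor does not affect comparisons at a fixed level. The two main examples are the following.
\begin{enumerate}
\item Shifted-exponential $\tau$, with shift $\Delta\ge0$ and rate $\mu$. Here $g(s)=(n/B)(\Delta+s/\mu)$.
\item Pareto $\tau$, with scale $\sigma$ and shape $\alpha$. Here $g(s)=(n/B)\sigma e^{s/\alpha}$.
\end{enumerate}

For real $\beta\ge1$, define the reference variable $T_\beta$ by
\begin{equation}\label{eq:Tbeta}
\Pr\{T_\beta\le t\}=\bigl(1-\Pr\{X>t\}^r\bigr)^\beta .
\end{equation}
For integer $\beta$, this is the time to finish $\beta$ batches, each on its own $r$ workers. In particular, $T_B$ is the compute time with non-overlapping batches.

\section{Compute Time with Overlapping Batches}\label{sec:overlap}

In this section, we compare an arbitrary overlap pattern with the family \eqref{eq:Tbeta}. Since $g$ is nondecreasing, it commutes with the minima and maxima in \eqref{eq:T}. It is therefore enough to study exponential workers. We allow them to have different rates, which is essential to the proof.

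\begin{definition}\label{def:beta}
Let $\cE$ be a nonempty family of nonempty subsets of a finite set $V$. Let $Y_x$, $x\in V$, be independent exponential variables with rates $a_x>0$, where $\sum_{x\in e}a_x\le1$ for every $e\in\cE$. Put $Z=\max_{e\in\cE}\min_{x\in e}Y_x$. The \textbf{effective number of batches} at deadline $\lambda>0$ is the number $\beta(\lambda)$ for which
\[
\Pr\{Z\le\lambda\}=(1-e^{-\lambda})^{\beta(\lambda)} .
\]
\end{definition}

\begin{theorem}\label{thm:main}
For every family and every choice of rates in Definition~\ref{def:beta}, the function $\beta(\lambda)$ is nondecreasing on $(0,\infty)$.
\end{theorem}

The theorem is sharp, since $\beta(\lambda)$ is constant when the sets are disjoint and each has total rate one. It says that the distribution function of $Z$ is nowhere steeper than that of the non-overlapping system passing through the same point.

For a balanced assignment we take $a_x=1/r$. Then $T$ has the law of $g(Z/r)$.

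\begin{lemma}\label{lem:range}
For a balanced assignment, $B\le\beta(\lambda)\le M$ for all $\lambda>0$. If the assignment is overlapping, then $\beta(\lambda)>B$ for all $\lambda>0$.
\end{lemma}

Job completion is a monotone CNF formula in the indicators of the finished workers. Theorem~\ref{thm:main} can therefore be stated without reference to computing.

\begin{corollary}\label{cor:cnf}
Consider a nonconstant monotone CNF formula whose clauses have at most $r$ variables. Let $P(p)$ be the probability that it is satisfied when its variables are independently true with probability $p\in(0,1)$, and let $q=1-p$. Then
\begin{equation}\label{eq:cnf}
P'(p)\le \frac{r\,q^{r-1}}{(1-q^r)\ln\frac1{1-q^r}}\;P(p)\ln\frac1{P(p)} .
\end{equation}
Equality holds when the clauses are disjoint and have exactly $r$ variables.
\end{corollary}

By the Margulis--Russo formula, $P'(1/2)$ is the average sensitivity. At $p=1/2$ the coefficient in \eqref{eq:cnf} is $2r(1+O(2^{-r}))$. Thus Corollary~\ref{cor:cnf} gives the exact form of the asymptotic bound $2r(1+o(1))P\ln(1/P)$ of Scheder and Tan \cite{st}. It also complements the classical inequality $P'(p)\ge P\ln(1/P)/(p\ln(1/p))$ for coherent systems, due to Birnbaum, Esary and Marshall \cite{bem}.

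\section{Average Compute Time versus Predictability}\label{sec:tradeoff}

We next show that the curve $\beta\mapsto(\E[T_\beta],\Var[T_\beta])$ bounds the performance of all balanced assignments. No assumption on the shape of the service time distribution is needed.

\begin{theorem}\label{thm:frontier}
For every balanced assignment with $M$ distinct replica sets, there is a real $\beta\in[B,M]$ such that
\[
\E[T]=\E[T_\beta]\qquad\text{and}\qquad\Var[T]\ge\Var[T_\beta].
\]
\end{theorem}

Non-overlapping batches attain the point $\beta=B$. A point with $\beta>B$ seems to require $r\beta$ workers, which is more than we have. However, it can be imitated with $rB$ workers if the replica sets have few large intersections. We use graphs of polynomials, as in the designs of Nisan and Wigderson \cite{nw}.

\begin{theorem}\label{thm:achieve}
Let $B\ge r$ be a prime power, and let $M$ be a multiple of $B$ with $B\le M\le n$. Suppose that
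\[
K:=\Bigl(\frac{B}{rM^{1/r}}\Bigr)^{1/3}\ge2 .
\]
Then there is a balanced assignment such that, for every service time distribution and every $t$,
\begin{equation}\label{eq:sandwich}
\Pr\{T_M\le t\}\le\Pr\{T\le t\}\le e^{2/K}\bigl(\Pr\{T_M\le t\}+e^{-K}\bigr).
\end{equation}
Consequently,
\begin{equation}\label{eq:achvar}
\E[T]\le\E[T_M]\qquad\text{and}\qquad\Var[T]\le e^{2/K}\bigl(\Var[T_M]+e^{-K}\E[T_M^2]\bigr).
\end{equation}
\end{theorem}

For fixed $r$ and $\varepsilon>0$, the parameter $K$ grows like a power of $B$ whenever $M\le B^{r-\varepsilon}$. No assignment has more than $(rB)^r$ replica sets. Hence, on a logarithmic scale, the construction covers asymptotically the whole range of $\beta$ in Theorem~\ref{thm:frontier}.

\section{Optimum Assignment and Redundancy Level}\label{sec:opt}

We now ask when a larger mean can buy any predictability at all. Write $Q_T(u)$ for the quantile of $T$ at level $u$.

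\begin{theorem}\label{thm:dfr}
Let $g$ be strictly increasing, let $T$ be the compute time of any overlapping balanced assignment, and let $0<u<v<1$. Then $\E[T]>\E[T_B]$, and the following hold.
\begin{enumerate}
\item If $g$ is convex, then
\[
Q_T(v)-Q_T(u)>Q_{T_B}(v)-Q_{T_B}(u)\qquad\text{and}\qquad\Var[T]>\Var[T_B].
\]
\item If $\ln g$ is convex, then in addition
\[
\frac{Q_T(v)}{Q_T(u)}>\frac{Q_{T_B}(v)}{Q_{T_B}(u)}\qquad\text{and}\qquad\CoV[T]>\CoV[T_B].
\]
\end{enumerate}
\end{theorem}

In the terminology of \cite{ss}, $T_B$ is least in the dispersive order in the first case, and in the star order in the second. For example, non-overlapping batches minimize the gap between the 99th percentile and the median in the first case, and also their ratio in the second. The next theorem shows that the two conditions on $g$ cannot be relaxed.

\begin{theorem}\label{thm:converse}
Let $X$ have finite variance, and let $g$ be differentiable and strictly increasing. If non-overlapping batches minimize the variance among balanced assignments for all $r$, $B$ and $n$, then $g$ is convex. If they minimize the CoV for all $r$, $B$ and $n$, then $\ln g$ is convex.
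\end{theorem}

The examples behind Theorem~\ref{thm:converse} have a large redundancy level and many more tasks than workers.

\subsection{Shifted-Exponential Distribution}
Let $H_{(\beta,j)}=\sum_{i\ge1}\bigl(i^{-j}-(i+\beta)^{-j}\bigr)$. For integer $\beta$, this is the harmonic number $\sum_{i=1}^\beta i^{-j}$. With $c=n/(N\mu)$, the curve of Theorem~\ref{thm:frontier} is
\begin{equation}\label{eq:sexp}
\E[T_\beta]=c\,\bigl(r\Delta\mu+H_{(\beta,1)}\bigr),\qquad \Var[T_\beta]=c^2H_{(\beta,2)} .
\end{equation}

\begin{corollary}\label{cor:sexp}
Let the task service time be shifted-exponential.
\begin{enumerate}
\item Every balanced assignment has $\Var[T]\ge c^2H_{(B,2)}$, with equality only for non-overlapping batches.
\item Fix $r\ge2$, $\Delta$ and $\mu$. Let $B\to\infty$ through prime powers, with $\ln n/\ln B\to d\in[1,\infty]$. Then the minimum CoV over balanced assignments is
\[
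(1+o(1))\,\frac{\pi}{\sqrt6\,\min\{d,r\}\ln B},
\]
whereas non-overlapping batches give $(1+o(1))\,\pi/(\sqrt6\ln B)$.
\end{enumerate}
\end{corollary}

By the first part, an overlapping assignment that divides the CoV by some factor multiplies the mean by at least that factor. This explains the example of Section~\ref{sec:model}. It also shows that the CoV alone is a misleading guide to the choice of an assignment for this distribution. If predictability is measured by the variance, every undominated balanced design is non-overlapping, and only the redundancy level remains to be chosen.

\subsection{Pareto Distribution}
For the Pareto distribution $\ln g$ is linear, so both parts of Theorem~\ref{thm:dfr} apply.

\begin{corollary}\label{cor:pareto}
Let the task service time be Pareto with $r\alpha>2$, and put $\theta=1/(r\alpha)$. Among balanced assignments with redundancy level $r$, non-overlapping batches uniquely minimize the mean, the variance and the CoV. Every such assignment satisfies
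\begin{equation}\label{eq:pareto}
1+\CoV[T]^2\ \ge\ \prod_{i=1}^B\Bigl(1+\frac{\theta^2}{i(i-2\theta)}\Bigr).
\end{equation}
For $\alpha>2$ and fixed $N$, full diversity ($B=1$) minimizes the CoV over all balanced assignments at all redundancy levels.
\end{corollary}

Among non-overlapping schemes, the optimality of full diversity for the CoV was stated in \cite{source}. Corollary~\ref{cor:pareto} shows that no balanced overlap pattern eases the conflict between mean and CoV reported there.

\section{Conclusion}\label{sec:concl}
We showed that the effective number of batches of a task assignment is nondecreasing in the deadline. For balanced assignments and i.i.d.\ workers, this bounds the variance of the compute time at each value of the mean. It also identifies, under mild regularity, the service time distributions for which non-overlapping batches are always the most predictable choice. For the other distributions we gave a lower bound and an asymptotic construction, but not the exact optimum in a system of a given size. That problem remains open, as do the corresponding questions for dependent workers and for erasure-coded tasks.

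\section*{Appendix}

\subsection{Notation and Two Auxiliary Lemmas}
Let $\cE$ be a family of nonempty subsets of a finite set $V$. For $m\in[0,\infty)^V$, write $m(e)=\sum_{x\in e}m_x$ and $\partial_x=\partial/\partial m_x$. Let $S\subseteq V$ contain each $x$ independently with probability $1-e^{-m_x}$. Let $U$ be the event that $S$ meets every member of $\cE$, and put $P=P(m)=\Pr\{U\}$. The function $P$ is a polynomial in the numbers $e^{-m_x}$. It is positive if and only if $m(e)>0$ for all $e\in\cE$, which we assume.

Let $P_x$ be the same probability for the family $\cE_x=\{e\in\cE:x\notin e\}$. Equivalently, it is the probability of $U$ when $x$ is forced into $S$. Conditioning on whether $x\in S$ gives $\partial_xP=P_x-P$. Define
\[
\rho_x=\frac{P_x}{P}\ge1,\qquad w_x=\rho_x-1=\partial_x\ln P,\qquad L=-\ln P,\qquad I=\sum_xm_xw_x .
\]
Let $L_x$ and $I_x$ be the quantities $L$ and $I$ for $\cE_x$. Then $L_x=L-\ln\rho_x$, and hence $\sum_ym_y\partial_y\ln\rho_x=I_x-I$. Since $\partial_xw_y=\partial_yw_x=\partial_y\rho_x$, we obtain
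\begin{equation}\label{eq:dI}
\partial_xI=w_x+\rho_x(I_x-I).
\end{equation}

For $\rho>1$, put $\psi(\rho)=\rho\ln\rho/(\rho-1)$, and set $\psi(1)=1$. For $\lambda>0$, put
\[
\rho_*=\frac1{1-e^{-\lambda}},\qquad J(\lambda)=\frac{e^\lambda-1}{\lambda}\ln\rho_*,\qquad b=J(\lambda)+1-\psi(\rho_*),
\]
and define the increment of $\psi$ and its linearization,
\[
A(\rho)=\psi(\rho)-\psi(\rho_*),\qquad \ell(\rho)=\psi'(\rho_*)(\rho-\rho_*).
\]
If $\cE$ consists of a single set $e$ with $m(e)=\lambda$, then $\rho_x=\rho_*$ on $e$ and $J(\lambda)I=L$. The first lemma says that further sets can only increase the average of $\rho_x$ over $e$.

\begin{lemma}\label{lem:edge}
If $e\in\cE$ and $m(e)=\lambda$, then $\sum_{x\in e}m_x(\rho_x-\rho_*)\ge0$.
\end{lemma}

\begin{proof}
Place independent Poisson numbers $R_x$ of points, with means $m_x$, on the elements $x$, and take $S=\{x:R_x>0\}$. The sum $R=\sum_{x\in e}R_x$ is Poisson with mean $\lambda$. Let $h_j=\Pr\{U\mid R=j\}$, so that $h_0=0$. Given $R=j$, the $j$ points are i.i.d.\ on $e$ and independent of the points outside $e$. An extra point cannot destroy $U$, so $h_j$ is nondecreasing. Chebyshev's association inequality, applied to the law of $R$ given $R\ge1$, yields
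\[
\E[R\,\mathbf 1_U]=\E[R\,h_R]\ge\E[R\mid R\ge1]\;\E[h_R]=\lambda\rho_*P .
\]
On the other hand, $\E[R_x\mathbf 1_U]=m_xP_x$. Summing over $x\in e$ and dividing by $P$ proves the lemma.
\end{proof}

\begin{lemma}\label{lem:calc}
For every $\lambda>0$ we have $\lambda J'(\lambda)=-b$, $0<b<1$ and $\psi'(\rho_*)>0$. Moreover,
\begin{equation}\label{eq:tangent}
\bigl(b-A(\rho)\bigr)\bigl(b+\ell(\rho)\bigr)\le b^2\qquad\text{for all }\rho\ge1 .
\end{equation}
\end{lemma}

\begin{proof}
We have $\psi(\rho_*)=e^\lambda\ln\rho_*$ and $\frac{d}{d\lambda}\ln\rho_*=-1/(e^\lambda-1)$. Hence $(\lambda J)'=\psi(\rho_*)-1$, which gives $\lambda J'=-b$. Next,
\[
1-b=\Bigl(e^\lambda-\frac{e^\lambda-1}{\lambda}\Bigr)\ln\rho_*>0 .
\]
Since $\ln\rho_*<\rho_*-1=1/(e^\lambda-1)$, we also have $1-b<1+\frac1{e^\lambda-1}-\frac1\lambda<1$.

For \eqref{eq:tangent}, we use the representation $\psi(\rho)=\int_0^\infty\frac{\rho\,dt}{(1+t)(\rho+t)}$. Let $\nu_\rho$ be the finite measure on $(0,\infty)$ given by
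\[
d\nu_\rho=\frac{t\,dt}{(1+t)(\rho+t)(\rho_*+t)},
\]
and let $|\nu_\rho|$ be its total mass. Then $\psi'(\rho_*)=|\nu_{\rho_*}|>0$, and
\[
A=(\rho-\rho_*)|\nu_\rho|,\qquad \ell-A=(\rho-\rho_*)^2\int\frac{d\nu_\rho}{\rho_*+t}\ge0 .
\]
Now $b^2-(b-A)(b+\ell)=A\ell-b(\ell-A)$ and $b<1$. It therefore suffices to prove $\ell-A\le A\ell$. This is trivial at $\rho=\rho_*$. Otherwise $A\ell>0$ and
\begin{equation}\label{eq:ratio}
\frac{\ell-A}{A\ell}=\frac1{\psi'(\rho_*)}\cdot\frac1{|\nu_\rho|}\int\frac{d\nu_\rho}{\rho_*+t}.
\end{equation}
The density $d\nu_\rho/d\nu_1=(1+t)/(\rho+t)$ is nondecreasing in $t$, while $1/(\rho_*+t)$ is decreasing. By Chebyshev's association inequality, \eqref{eq:ratio} is at most its value at $\rho=1$. At that point $1-A=\psi(\rho_*)$ and $1+\ell=\psi(\rho_*)/\rho_*$. Writing $\rho_*=e^{2y}$, we get
\[
A\ell-(\ell-A)=1-(1-A)(1+\ell)=1-\Bigl(\frac{y}{\sinh y}\Bigr)^2\ge0 .
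\]
Thus \eqref{eq:ratio} is at most one.
\end{proof}

\subsection{Proof of Theorem \ref{thm:main}}
We show that
\begin{equation}\label{eq:key}
J(\lambda)\,I(m)\le L(m)\qquad\text{whenever }0<m(e)\le\lambda\text{ for all }e\in\cE .
\end{equation}
This implies the theorem. Indeed, take $m=\lambda a$ and $F(\lambda)=\Pr\{Z\le\lambda\}=P(\lambda a)$. Then $I=\lambda F'/F$ and $L=\beta(\lambda)\ln\rho_*$, so \eqref{eq:key} becomes
\begin{equation}\label{eq:diff}
\frac{F'(\lambda)}{F(\lambda)}\le\frac{\beta(\lambda)}{e^\lambda-1}.
\end{equation}
Differentiating $\ln F=-\beta\ln\rho_*$ gives $F'/F=\beta/(e^\lambda-1)-\beta'\ln\rho_*$. Hence \eqref{eq:diff} is equivalent to $\beta'\ge0$.

We prove \eqref{eq:key} by induction on $|\cE|$. For the empty family, both sides vanish. Let $\cE$ be nonempty. Elements that lie in no set do not affect $I$ or $L$, so we assume that there are none. Suppose that \eqref{eq:key} fails at a point $(m^\circ,\Lambda)$. Choose $\gamma>1$ so close to one that
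\[
G(m,\lambda)=J(\lambda)I(m)-\gamma L(m)
\]
is positive at this point. We maximize $G$ over the bounded set
\[
\mathcal D=\{(m,\lambda):\ m\ge0,\ \ 0<m(e)\le\lambda\le\Lambda\ \text{ for all }e\in\cE\}.
\]

\emph{Step 1: The maximum is attained.}
Let $\pi(S)$ be the probability of a particular outcome $S$, and put $s=\E[\,|S|\mid U]\le|V|$. Since $m_xe^{-m_x}\le1-e^{-m_x}$, we have $\sum_xm_x\partial_x\pi(S)\le|S|\,\pi(S)$. Summing over the outcomes in $U$ gives $I\le s$.

On $\mathcal D$ every $m_x$ is at most $\lambda$, so $\pi(S)\le\lambda^{|S|}$. By Jensen's inequality,
\[
\lambda^{-s}\le\E[\lambda^{-|S|}\mid U]\le 2^{|V|}/P ,
\]
that is, $s\ln(1/\lambda)\le L+|V|\ln2$. As $\lambda\to0$ we have $J(\lambda)-\ln(1/\lambda)\to0$. Thus $J(\lambda)\le\ln(1/\lambda)+C$ on $(0,\Lambda]$ for some $C\ge0$. Combining these bounds,
\[
G\le Js-\gamma L\le|V|(C+\ln2)-(\gamma-1)L .
\]
Hence $P\ge P_0$ wherever $G\ge0$, for some constant $P_0>0$. Because $P\le m(e)$ for every $e$, the set $\mathcal D\cap\{P\ge P_0\}$ is compact. So $G$ attains a positive maximum on $\mathcal D$. From now on, $(m,\lambda)$ is a maximizer.

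\emph{Step 2: The Lagrange conditions.}
The function $G$ is smooth near $(m,\lambda)$, and the constraints are linear. The Karush--Kuhn--Tucker conditions therefore give numbers $\eta_e\ge0$, which vanish unless $m(e)=\lambda$, such that
\[
\partial_xG=\eta_x:=\sum_{e\ni x}\eta_e\quad\text{whenever }m_x>0,\qquad\text{and}\qquad
\frac{\partial G}{\partial\lambda}+\sum_e\eta_e\ge0 .
\]
The last relation is an inequality because of the constraint $\lambda\le\Lambda$. By Lemma~\ref{lem:calc}, $\partial G/\partial\lambda=-bI/\lambda$. Therefore
\[
bI\le\lambda\sum_e\eta_e=\sum_xm_x\eta_x .
\]
Next, multiply the inequality of Lemma~\ref{lem:edge} by $\psi'(\rho_*)\eta_e$ and sum over the sets with $m(e)=\lambda$. This gives $\sum_xm_x\eta_x\ell(\rho_x)\ge0$. Since $b>0$, the two inequalities yield
\begin{equation}\label{eq:lower}
b^2I\le\sum_xm_x\eta_x\bigl(b+\ell(\rho_x)\bigr).
\end{equation}

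\emph{Step 3: The induction hypothesis bounds the multipliers.}
Fix $x$ with $m_x>0$. The family $\cE_x$ is smaller than $\cE$, so $JI_x\le L_x\le\gamma L_x$. Also $JI>\gamma L$, because $G>0$. Hence $J(I_x-I)<-\gamma\ln\rho_x$. Using \eqref{eq:dI}, then $\gamma>1$ and $\rho_x\ln\rho_x\ge w_x$, we find
\begin{align*}
0\le\eta_x&=Jw_x+J\rho_x(I_x-I)+\gamma w_x\\
&<Jw_x-\gamma(\rho_x\ln\rho_x-w_x)\\
&\le Jw_x-(\rho_x\ln\rho_x-w_x)\ =\ w_x\bigl(b-A(\rho_x)\bigr).
\end{align*}
In particular, $w_x>0$. We claim that
\begin{equation}\label{eq:upper}
\eta_x\bigl(b+\ell(\rho_x)\bigr)<b^2w_x .
\end{equation}
If $b+\ell(\rho_x)\le0$, the left side is nonpositive and the right side is positive. Otherwise, multiply the strict bound on $\eta_x$ by $b+\ell(\rho_x)$ and apply \eqref{eq:tangent}.

Finally, multiply \eqref{eq:upper} by $m_x$ and sum over the $x$ with $m_x>0$, of which there is at least one. The right side of \eqref{eq:lower} is then strictly less than $b^2I$. This contradiction proves \eqref{eq:key}. \qed

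\subsection{Proof of Lemma \ref{lem:range} and Corollary \ref{cor:cnf}}
Let $\kappa$ be the least number of workers that together hold all tasks. Each worker holds $n/B$ tasks, so $\kappa\ge B$. As $\lambda\to0$, $F(\lambda)$ is asymptotic to a positive multiple of $\lambda^\kappa$, and hence $\beta(\lambda)\to\kappa$. Two distinct replica sets have a union of size at least $r+1$. By inclusion--exclusion, $1-F(\lambda)=(M+o(1))e^{-\lambda}$ as $\lambda\to\infty$, and hence $\beta(\lambda)\to M$. Theorem~\ref{thm:main} now gives $B\le\beta(\lambda)\le M$.

If $\beta(\lambda_0)=B$ for some $\lambda_0$, then $\beta=B$ on $(0,\lambda_0]$. Since $\beta$ is real analytic on $(0,\infty)$, it equals $B$ everywhere. Thus $M=B$, and the assignment is non-overlapping. This proves Lemma~\ref{lem:range}.

For Corollary~\ref{cor:cnf}, let $\cE$ be the family of clauses, take $a_x=1/r$, and substitute $q=e^{-\lambda/r}$ in \eqref{eq:diff}. For $k$ disjoint clauses of size $r$ we have $P=(1-q^r)^k$, which gives equality. \qed

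\subsection{Proof of Theorem \ref{thm:frontier}}
We use a form of the standard single-crossing criterion (see \cite{ss}).

\begin{lemma}\label{lem:cross}
Let $f_1,f_2$ be nondecreasing square-integrable functions on $(0,1)$ with equal integrals. Suppose that, for some $u_0\in[0,1]$, we have $f_1\le f_2$ on $(0,u_0)$ and $f_1\ge f_2$ on $(u_0,1)$. Then $\int f_1^2\ge\int f_2^2$. The inequality is strict if $f_1+f_2$ is strictly increasing and $f_1\ne f_2$ on a set of positive measure.
\end{lemma}

\begin{proof}
If $u_0\in\{0,1\}$, then $f_1=f_2$ almost everywhere. Otherwise,
\[
\int(f_1^2-f_2^2)=\int(f_1-f_2)\bigl(f_1+f_2-f_1(u_0)-f_2(u_0)\bigr),
\]
and the integrand is nonnegative. Under the additional assumptions, it is positive on a set of positive measure.
\end{proof}

Let $Z_\beta$ have distribution function $(1-e^{-\lambda})^\beta$. Its quantile function $z_\beta(u)=-\ln(1-u^{1/\beta})$ is strictly increasing in $\beta$, and $T_\beta$ has the law of $g(Z_\beta/r)$. By Lemma~\ref{lem:edge}, some $w_x$ is positive, so $F'>0$. Hence $Z$ has a differentiable quantile function $z=F^{-1}$. Definition~\ref{def:beta} says that
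\begin{equation}\label{eq:quant}
z(u)=z_{\beta(z(u))}(u).
\end{equation}

By Lemma~\ref{lem:range}, $z_B\le z\le z_M$, so $\E[T_B]\le\E[T]\le\E[T_M]$. The mean $\E[T_\beta]=\int_0^\infty\Pr\{T_\beta>t\}\,dt$ is continuous in $\beta\in[B,M]$ by dominated convergence. Choose $\beta_0\in[B,M]$ with $\E[T_{\beta_0}]=\E[T]$.

By Theorem~\ref{thm:main}, $\beta(z(u))$ is nondecreasing in $u$. So there is $u_0\in[0,1]$ such that $\beta(z(u))\le\beta_0$ for $u<u_0$ and $\beta(z(u))\ge\beta_0$ for $u>u_0$. By \eqref{eq:quant}, Lemma~\ref{lem:cross} applies to $f_1=g(z/r)$ and $f_2=g(z_{\beta_0}/r)$. It gives $\E[T^2]\ge\E[T_{\beta_0}^2]$. \qed

\subsection{Proof of Theorem \ref{thm:achieve}}
\emph{Construction.} Choose distinct $\xi_1,\dots,\xi_r$ in the field $\mathbb F_B$, and label the workers by the pairs in $\{1,\dots,r\}\times\mathbb F_B$. List the polynomials of degree less than $r$ in lexicographic order of their coefficients, with the constant term least significant. Since $K\ge2$, we have $M<B^r$. For each of the first $M$ polynomials $f$, take the replica set
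\[
e_f=\{(i,f(\xi_i)):1\le i\le r\}.
\]
These sets are distinct. They fall into $M/B$ classes, in each of which only the constant term varies, and each class partitions the workers. Choose positive integers $n_1,\dots,n_{M/B}$ with sum $n/B$, and give $n_k$ new tasks to every set in class $k$. The resulting assignment is balanced.

Fix $1\le j<r$, and cut the list into blocks of $B^j$ polynomials that agree in all coefficients of degree at least $j$. By interpolation, each block contains exactly one polynomial with prescribed values at $j$ given points. Hence a $j$-subset of a replica set lies in at most $\lceil M/B^j\rceil-1\le M/B^j$ other replica sets.

\emph{Distribution.} Put $q=\Pr\{X>t\}$, and let $D$ be the sum of $q^{|e\cup e'|}$ over ordered pairs of distinct intersecting replica sets. For $q<1$, the inequalities of Harris and Janson \cite[Ch.~8]{as} state that
\begin{equation}\label{eq:janson}
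(1-q^r)^M\le\Pr\{T\le t\}\le(1-q^r)^M\exp\Bigl(\frac{D}{2(1-q^r)}\Bigr).
\end{equation}
The left inequality, which is trivial for $q=1$, is the lower bound in \eqref{eq:sandwich}.

Let $y=Mq^r$, and suppose first that $y\le K$. Using $B=rK^3M^{1/r}$, we get
\[
D\le M\sum_{j=1}^{r-1}\binom rj\frac M{B^j}\,q^{2r-j}
=\sum_{j=1}^{r-1}\binom rj\frac{y^{2-j/r}}{(rK^3)^j}
\le K^2\bigl(e^{1/K^3}-1\bigr)\le\frac2K .
\]
Since $M\ge B\ge K^3$, we also have $q^r\le K/M\le1/4$. So \eqref{eq:janson} gives $\Pr\{T\le t\}\le e^{2/K}(1-q^r)^M$.

Now suppose that $y>K$. The completion probability is a nonincreasing function of $q$, so it is at most its value at $y=K$. That value is at most $e^{2/K}(1-K/M)^M\le e^{2/K}e^{-K}$. This proves \eqref{eq:sandwich}.

\emph{Moments.} The lower bound in \eqref{eq:sandwich} gives $\E[T]\le\E[T_M]$. For the variance, use the identity
\[
\Var[T]=2\iint_{0\le s<t}\Pr\{T\le s\}\Pr\{T>t\}\,ds\,dt .
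\]
Bound the first factor by the right side of \eqref{eq:sandwich}, and the second by $\Pr\{T_M>t\}$. Since $2\int_0^\infty t\Pr\{T_M>t\}\,dt=\E[T_M^2]$, we obtain \eqref{eq:achvar}. \qed

\subsection{Proof of Theorem \ref{thm:dfr}}
By Lemma~\ref{lem:range}, $\beta(\lambda)>B$ for all $\lambda$. Then \eqref{eq:quant} gives $z>z_B$, and therefore $\E[T]>\E[T_B]$.

Fix $u\in(0,1)$, and put $\lambda=z(u)$ and $\beta=\beta(\lambda)$. Then $1/(e^\lambda-1)=u^{-1/\beta}-1$. The expression $\beta(u^{-1/\beta}-1)$ is strictly decreasing in $\beta$, because $(e^y-1)/y$ is strictly increasing in $y>0$. By \eqref{eq:diff},
\[
\frac1{z'(u)}=F'(\lambda)\le u\,\beta\,(u^{-1/\beta}-1)<u\,B\,(u^{-1/B}-1)=\frac1{z_B'(u)} .
\]
Thus, for $u<v$, the interval $[z(u),z(v)]$ starts to the right of $[z_B(u),z_B(v)]$ and is strictly longer. Every strictly increasing convex function $\phi$ therefore satisfies
\begin{equation}\label{eq:spread}
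\phi\bigl(z(v)/r\bigr)-\phi\bigl(z(u)/r\bigr)>\phi\bigl(z_B(v)/r\bigr)-\phi\bigl(z_B(u)/r\bigr).
\end{equation}

We have $Q_T=g(z/r)$ and $Q_{T_B}=g(z_B/r)$. Taking $\phi=g$ in \eqref{eq:spread} proves the quantile inequality in part 1. The variance inequality then follows from
\[
\Var[T]=\iint_{0<u<v<1}\bigl(Q_T(v)-Q_T(u)\bigr)^2du\,dv .
\]

If $\ln g$ is convex, then so is $g$, and part 1 holds. Taking $\phi=\ln g$ shows that $Q_T/Q_{T_B}$ is strictly increasing, which is the quantile inequality in part 2. The functions $f_1=Q_T/\E[T]$ and $f_2=Q_{T_B}/\E[T_B]$ then satisfy the strict form of Lemma~\ref{lem:cross}. This gives $1+\CoV[T]^2>1+\CoV[T_B]^2$. \qed

\subsection{Proof of Theorem \ref{thm:converse}}
Fix $s>0$, and let $r\to\infty$ with $e^{rs}\le\beta<2e^{rs}$. We first show that
\begin{equation}\label{eq:limit}
T_\beta\to g(s)\ \text{ in mean square},\qquad r^2\Var[T_\beta]\to\frac{\pi^2}{6}\,g'(s)^2 .
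\end{equation}
The variable $Z_\beta-\ln\beta$ converges in law to the Gumbel distribution, whose variance is $\pi^2/6$. For $y\ge0$, it exceeds $y$ with probability at most $e^{-y}$, and it is below $-y$ with probability at most $\exp(-e^y)$. The variable $W=Z_\beta-rs$ differs from it by a constant in $[0,\ln2)$. Hence $\Var[W]\to\pi^2/6$, and $\E[W^4e^{|W|/2}]$ stays bounded.

Markov's inequality gives $g(y)^2e^{-y}\le\E[X^2]$ for all $y>0$. Together with differentiability at $s$, this shows that the remainder $\delta(h)=g(s+h)-g(s)-g'(s)h$ satisfies $\delta(h)=o(h)$ as $h\to0$, and $|\delta(h)|\le C|h|e^{|h|/2}$ for all $h>-s$. So $r\delta(W/r)$ tends to zero in probability and has a bounded fourth moment for $r\ge4$. It therefore tends to zero in mean square. Since $T_\beta$ has the law of $g(s)+g'(s)W/r+\delta(W/r)$, we obtain \eqref{eq:limit}.

Now fix $0<s_1<s_2$. Let $B$ and $M$ be the powers of two in $[e^{rs_1},2e^{rs_1})$ and $[e^{rs_2},2e^{rs_2})$, and let $n=M$. For large $r$, Theorem~\ref{thm:achieve} applies, with $K^3\ge e^{rs_1}/(2re^{s_2})$. Let $T$ be the compute time of its assignment. By \eqref{eq:achvar} and \eqref{eq:limit},
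\[
\limsup_{r\to\infty}r^2\Var[T]\le\frac{\pi^2}6\,g'(s_2)^2 .
\]
By \eqref{eq:sandwich}, $T\to g(s_2)$ in probability. Since $T\ge0$ and $\E[T]\le\E[T_M]$, it follows that $\E[T]\to g(s_2)$.

Compare these limits with \eqref{eq:limit} for $T_B$. If $\Var[T_B]\le\Var[T]$ always holds, then $g'(s_1)\le g'(s_2)$. If $\CoV[T_B]\le\CoV[T]$ always holds, then $g'(s_1)/g(s_1)\le g'(s_2)/g(s_2)$. As $s_1<s_2$ were arbitrary, the theorem follows. \qed

\subsection{Proof of Corollaries \ref{cor:sexp} and \ref{cor:pareto}}
The variable $e^{-Z_\beta}$ has the Beta$(1,\beta)$ distribution, so
\begin{equation}\label{eq:mgf}
\E[e^{yZ_\beta}]=\frac{\Gamma(\beta+1)\Gamma(1-y)}{\Gamma(\beta+1-y)},\qquad y<1 .
\end{equation}
Differentiating the logarithm at $y=0$ gives $\E[Z_\beta]=H_{(\beta,1)}$ and $\Var[Z_\beta]=H_{(\beta,2)}$.

In the shifted-exponential case $T_\beta=c\,(r\Delta\mu+Z_\beta)$, which proves \eqref{eq:sexp}. Part 1 of Corollary~\ref{cor:sexp} follows from Theorem~\ref{thm:dfr}. Since $\E[T]\le\E[T_M]$, every balanced assignment has
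\[
\CoV[T]\ge\frac{\sqrt{H_{(B,2)}}}{r\Delta\mu+H_{(M,1)}},\qquad M\le\min\{n,(rB)^r\}.
\]
This is the lower bound in part 2. Non-overlapping batches give equality with $M=B$, which also settles the case $d=1$.

For $d>1$, fix $1<d'<\min\{d,r\}$ and put $M=B\lfloor B^{d'-1}\rfloor$. For large $B$, Theorem~\ref{thm:achieve} applies with $K^3\ge B^{1-d'/r}/r$. By \eqref{eq:achvar} and \eqref{eq:sexp}, its assignment has $\Var[T]\le(1+o(1))c^2\pi^2/6$. By \eqref{eq:sandwich} and \eqref{eq:sexp}, $T/(c\ln M)\to1$ in probability, so $\E[T]\ge(1-o(1))\,c\,d'\ln B$. Letting $d'$ increase to $\min\{d,r\}$ completes the proof of Corollary~\ref{cor:sexp}.

In the Pareto case, the uniqueness statements follow from Theorem~\ref{thm:dfr}. We have $T_B=(n/B)\sigma e^{\theta Z_B}$, and for integer $B$ the right side of \eqref{eq:mgf} equals $\prod_{i=1}^Bi/(i-y)$. Therefore
\[
1+\CoV[T_B]^2=\prod_{i=1}^B\frac{(i-\theta)^2}{i(i-2\theta)},
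\]
which is the right side of \eqref{eq:pareto}. Each factor exceeds one and increases with $\theta=B/(N\alpha)$. For fixed $N$, the product is therefore smallest at $B=1$. \qed

\end{document}
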